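# A staircase law for the rounds of adaptivity in UCB data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many adaptively chosen batches are needed to collect the same data as UCB in a two-armed bandit with a small or moderate gap. For UCB1 with identical arms and horizon $T$, the best total variation distance attainable with $B$ batches drops from $1$ to $1/2$ at $B\sim2\log T\log\log T$. It stays at $1/2$ for all larger $B=o(\sqrt{T/\log T})$, and it vanishes once $B\gg\sqrt{T/\log T}$. We compute the height of the plateau for general gaps, variances and exploration functions in this regime. We also obtain the optimal trade-off between the number of batches and the error in the pull counts.

*Key words:* multi-armed bandit, UCB, sample adaptivity, batched design, total variation, first passage

## 1 Introduction

A UCB algorithm (Auer et al., 2002) reconsiders its choice after every observation, yet the data it leaves behind look far less adaptive. The pull counts concentrate around deterministic values (Kalvit and Zeevi, 2021), and the sample means are asymptotically normal (Khamaru and Zhang, 2024; Han et al., 2024). Chen and Lu (2025) prove a joint CLT for counts and means, and use it to build a two-stage experiment that stands in for UCB. Wang et al. (2026) show that an approximation of this kind gives the correct leading term of the bias. For nearly tied arms, these approximations locate the pull counts of UCB1 to within $o(T/\sqrt{\log T})$. They do not say how many stages are needed to do better, or to obtain the data themselves.

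Work on batched bandits usually measures adaptivity through regret, for which about $\log\log T$ batches suffice in the minimax sense (Perchet et al., 2016; Gao et al., 2019). Closer to our question, Koyamada et al. (2024) give a batched algorithm with the same output as Sequential Halving. Bartroff (2006) finds optimal multistage rules for sampling a Brownian motion with fixed positive drift up to a distant boundary. We know of no earlier lower bound on the number of batches needed to reproduce the data of an index policy.

**The problem (informal).** An experimenter samples two arms in $B$ batches, choosing the sizes in each batch from all earlier observations. Every sample drawn belongs to the final data set. How close can this data set be to the one that UCB collects in $T$ steps?

### 1.1 Contributions

Let $d_T(B)$ be the smallest attainable total variation distance between the laws of the two data sets. For UCB1 with equal reward variances, Theorem 3.2 gives

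$$
d_T(B)\longrightarrow
\begin{cases}
1, & B\le(2-\varepsilon)\log T\log\log T,\\[2pt]
\dfrac{\lambda^{3/2}}{1+\lambda^{3/2}}, & (2+\varepsilon)\log T\log\log T\le B\ll\sqrt{T/\log T},\\[8pt]
0, & B\gg\sqrt{T/\log T}.
\end{cases}\tag{1}
$$

Here $\lambda\in(0,1]$ is the limiting ratio of the two pull counts.

**The plateau.** With identical arms, polylogarithmically many batches reproduce the UCB data exactly with probability tending to one half. Raising the number of batches to $T^{0.49}$ does not improve this limit. The lower bounds hold even if the experimenter knows the reward distributions.

**Approximate reproduction.** The plateau persists when errors are allowed. For $\log\log T\ll B\ll\sqrt{T/\log T}$, the best accuracy with which $B$ batches reliably reproduce the pull counts is of order $T/(B^2\log T)$.

### 1.2 Technical overview

For exploration function $f$, the difficulty lies in the last $O(R)$ steps, where $R=T/f(T)^2$. On this scale the difference of the two indices is a stationary diffusion. UCB therefore ends with a run of order $R$ pulls of one arm.

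**A batched design must bet.** To discover that a long run is starting, a design must sample that arm ahead of UCB. If it samples the other arm ahead, it may take rewards that UCB never takes. We show that every $B$-batch design defines a running guess of the last arm, adapted to UCB's own history, which changes at most $2B$ times. With $o(\sqrt R)$ changes, such a guess is no better than one based only on the remaining time. The proof is a discrete, quantitative use of the idea behind the Azéma–Yor balayage formula (Revuz and Yor, 1999, §VI.4).

**The cost of a correct bet.** Given the rewards of the last arm, the count of the other arm is a first passage time of a nearly driftless walk. We approach it by steps proportional to the squared distance, as in the walk on spheres (Muller, 1956). Balancing progress against the risk of overshooting gives the constant $2$ in (1).

Viewing an index policy as a path in the plane of counts, with switching governed by a local time, is classical (Mandelbaum, 1987). Garbar (2021) describes a UCB rule by stochastic equations with discontinuous coefficients on the time scale $T$.

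**Additional notation.** Limits are as $T\to\infty$, and "whp" means with probability tending to one. Vector inequalities are coordinatewise. The arm other than $i$ is $i'$. Positive constants $c,C$ may change from line to line, and subscripts show further dependence.

**Organization of the paper.** Section 2 gives the model, Section 3 the main result, and Section 4 its consequences. The main proofs are in Appendix A.

## 2 Preliminary

**The MAB model.** Arm $i\in\{1,2\}$ has i.i.d. rewards $X_{i,n}=\mu_i+\xi_{i,n}$, $n\ge1$, with mean $\mu_i$. The arms are independent, and their laws may depend on $T$. Let $\bar\mu_i(n)$ be the average of the first $n$ rewards.

**The generalized UCB1 algorithms.** Let $N(t)=(N_1(t),N_2(t))$ be the pull counts at time $t$. After one pull of each arm, the arm $A_t$ maximizes
$$\bar\mu_i(N_i(t-1))+f(t)/\sqrt{N_i(t-1)},$$
with ties going to arm 1. The function $f$ may also depend on $T$.

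**Assumption 2.1 (Environment).**

1. $\mathbb Ee^{u\xi_{i,1}}\le e^{Cu^2}$ for all $u$ and $T$, and $\operatorname{Var}\xi_{i,1}\to\sigma_i^2>0$.
2. $(\mu_1-\mu_2)\sqrt T/f(T)\to\theta\in[0,\infty)$.

**Assumption 2.2 (Exploration function).**

1. For $t\ge3$, $f(t)$ is nondecreasing and $f(t)/\sqrt t$ is nonincreasing.
2. $\sqrt{\log\log T}\ll f(T)\ll\sqrt T$.
3. $t\,(f(t+1)/f(t)-1)\to\beta\in[0,\frac12)$ uniformly for $T/2\le t\le2T$.

**Remark 2.1.** These are the small and moderate gap regimes of Chen and Lu (2025). The assumptions allow UCB1, where $f(t)=\sqrt{2\log t}$, and its fixed-horizon version $f\equiv\sqrt{2\log T}$. Both have $\beta=0$. They also allow $f(t)=t^\beta$ with $0<\beta<\frac12$.

**Batched designs.** A $B$-batch design is a sequence of integer vectors $0=n^0\le n^1\le\dots\le n^B$. The vector $n^{j+1}$ is a function of an independent random seed and the first $n^j_i$ rewards of each arm $i$. The design may depend on $T$, $f$ and the reward laws. Its data set is the pair of lists $(X_{i,n})_{n\le n^B_i}$, $i=1,2$. The UCB data set is defined in the same way with $N(T)$.

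Run the design and UCB on the same rewards. For an integer tolerance $k\ge1$, put
$$\operatorname{err}_T(B,k)=\inf_{\text{designs}}\mathbb P\big(\|n^B-N(T)\|_\infty\ge k\big).$$

**Lemma 2.1.** $d_T(B)=\operatorname{err}_T(B,1)$.

*Proof.* The coupling bounds a design's total variation distance by $\mathbb P(n^B\ne N(T))$. Conversely, consider the pairs of lists that UCB, replayed for $T$ steps, consumes exactly. The UCB data set is always such a pair. The design's data set is one if and only if $n^B=N(T)$. ∎

## 3 Main Result

The fluid proportions $\alpha_1\ge\alpha_2>0$ solve $\alpha_1+\alpha_2=1$ and $\alpha_2^{-1/2}-\alpha_1^{-1/2}=\theta$. Put $\lambda=\alpha_2/\alpha_1$ and
$$
R=\frac T{f(T)^2},\qquad v_i=\frac{\sigma_i}{\alpha_i},\qquad m_1=\tfrac12\alpha_1^{-3/2}+\beta\theta,\qquad m_2=\tfrac12\alpha_2^{-3/2}-\beta\theta .
$$
Both $m_i$ are positive. Let $p_i=m_{i'}/(m_1+m_2)$ and $\bar m=p_1m_1=p_2m_2$. Define
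$$
\nu_i(s)=\int_s^\infty\frac{e^{-m_i^2u/(2v_i^2)}}{v_i\sqrt{2\pi u^3}}\,du,\qquad
\kappa=\bar m\int_0^\infty\min\{\nu_1(s),\nu_2(s)\}\,ds.\tag{2}
$$
Since $\int_0^\infty\nu_i=1/m_i$, we have $0<\kappa\le\min(p_1,p_2)$ and $1-\kappa=\bar m\int_0^\infty\max(\nu_1,\nu_2)$.

The scaled index difference at counts $(a,b)$ is
$$G(a,b)=T\Big[\bar\mu_1(a)-\bar\mu_2(b)+f(a+b+1)\big(a^{-1/2}-b^{-1/2}\big)\Big].$$
Write $D_t=G(N(t))$, so that $A_{t+1}=1$ exactly when $D_t\ge0$. Set $\epsilon_1=1$ and $\epsilon_2=-1$.

**Lemma 3.1 (Terminal diffusion).** The process $(D_{T+\lfloor sR\rfloor}/\sqrt R)_{s\le0}$ converges in law, locally uniformly, to the stationary diffusion $Z$ with drift $-\epsilon_im_i$ and variance rate $v_i^2$ on $\{\epsilon_ix>0\}$. On that half-line its stationary density is
$$\psi_i(|x|)=2\bar m\,v_i^{-2}e^{-2m_i|x|/v_i^2}.$$
Moreover,
$$\mathbb P\big(\epsilon_iZ>0\text{ on }[-s,0]\big)=\bar m\int_s^\infty\nu_i.\tag{3}$$

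Thus $\bar m\nu_i(s)\,ds$ is the limiting probability that the last run belongs to arm $i$ and has scaled length in $ds$. The constant $\kappa$ is the Bayes error for guessing the last arm from the length of its run.

**Theorem 3.2 (Staircase law).** Suppose Assumptions 2.1 and 2.2 hold. Let $1\le k=o(R)$, and put $M=R/k$ and $L=\log M$. There is a constant $C_0$ such that the following hold for every $\varepsilon>0$.

- **(a)** If $B\le(2-\varepsilon)L\log L$, then $\operatorname{err}_T(B,k)\to1$.
- **(b)** If $B\ge(2+\varepsilon)L\log L+C_0\log f(T)$, then $\limsup\operatorname{err}_T(B,k)\le\kappa$.
- **(c)** If $B=o(\sqrt M)$, then $\liminf\operatorname{err}_T(B,k)\ge\kappa$.
- **(d)** If $(B-C_0\log f(T))/\sqrt M\to\infty$, then $\operatorname{err}_T(B,k)\to0$. This is achieved by designs with $n^B\ge N(T)$ whp.

## 4 Implications

### 4.1 The number of rounds in UCB1 data

Take $k=1$ and apply Lemma 2.1.

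**Corollary 4.1.** For UCB1, let $B_T(x)$ be the least $B$ with $d_T(B)\le x$. Then
$$B_T(x)\sim2\log T\log\log T\quad(\kappa<x<1),\qquad B_T(x)=\Theta\big(\sqrt{T/\log T}\big)\quad(0<x<\kappa).$$

If $\sigma_1=\sigma_2=\sigma$ and $\beta=0$, the integrand defining $\nu_i$ is $\alpha_ie^{-u/(8\sigma^2\alpha_i)}/(\sigma\sqrt{2\pi u^3})$, which increases with $\alpha_i$. Hence $\nu_1\ge\nu_2$ and $\kappa=p_2=\lambda^{3/2}/(1+\lambda^{3/2})$. This proves (1).

### 4.2 Accuracy against number of batches

**Corollary 4.2.** Suppose $\log f(T)\ll B\ll\sqrt R$, and let $\omega_T\to\infty$. Some $B$-batch design satisfies $\|n^B-N(T)\|_\infty\le\omega_TR/B^2$ whp. Every $B$-batch design satisfies
$$\mathbb P\Big(\|n^B-N(T)\|_\infty\ge\frac R{\omega_TB^2}\Big)\ge\kappa-o(1).$$

*Proof.* We may assume that $\omega_T$ grows slowly. Apply (d) with $k=\lfloor\omega_TR/B^2\rfloor$ and (c) with $k=\lceil R/(\omega_TB^2)\rceil$. ∎

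Suppose instead that the design need only *contain* the UCB data and may discard the rest. The same bounds show that the number of discarded samples needed is of order $R/B^2$. For UCB1, polylogarithmically many batches therefore require a surplus of $T^{1-o(1)}$.

### 4.3 How closely UCB equates its indices

The limiting covariance matrix of Chen and Lu (2025) is singular because the two final indices agree to within $o_p(T^{-1/2})$. Lemma 3.1 identifies the remainder. The index difference is of order $1/(f(T)\sqrt T)$ and has an asymmetric Laplace limit.

## 5 Conclusion

Two stages capture the joint CLT of UCB1 data. Reproducing the data with a probability bounded away from zero takes about $2\log T\log\log T$ stages, and reproducing them reliably takes order $\sqrt{T/\log T}$. We have not treated large gaps or more than two arms. Our designs may use the reward laws, and the shape of $d_T(B)$ for $B$ of order $\sqrt R$ remains open.

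## References

- Auer, P., Cesa-Bianchi, N. and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.
- Bartroff, J. (2006). Optimal multistage sampling in a boundary-crossing problem. *Sequential Analysis* 25; arXiv:1105.2322.
- Chen, Y. and Lu, J. (2025). A characterization of sample adaptivity in UCB data. arXiv:2503.04855.
- Gao, Z., Han, Y., Ren, Z. and Zhou, Z. (2019). Batched multi-armed bandits problem. arXiv:1904.01763.
- Garbar, S. (2021). Stochastic differential equations for limiting description of UCB rule for Gaussian multi-armed bandits. arXiv:2112.06423.
- Han, Q., Khamaru, K. and Zhang, C.-H. (2024). UCB algorithms for multi-armed bandits: precise regret and adaptive inference. arXiv:2412.06126.
- Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.
- Kalvit, A. and Zeevi, A. (2021). A closer look at the worst-case behavior of multi-armed bandit algorithms. arXiv:2106.02126.
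- Karatzas, I. and Shreve, S. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer.
- Khamaru, K. and Zhang, C.-H. (2024). Inference with the upper confidence bound algorithm. arXiv:2408.04595.
- Koyamada, S., Nishimori, S. and Ishii, S. (2024). A batch sequential halving algorithm without performance degradation. arXiv:2406.00424.
- Mandelbaum, A. (1987). Continuous multi-armed bandits and multiparameter processes. *Annals of Probability* 15.
- Muller, M. (1956). Some continuous Monte Carlo methods for the Dirichlet problem. *Annals of Mathematical Statistics* 27.
- Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics* 44.
- Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.
- Wang, L., Chen, Y. and Lu, J. (2026). Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.

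## Appendix A Proof of Theorem 3.2

### A.1 Helper lemmas

Let $\mathcal F_t$ be generated by the design's seed and the rewards that UCB has seen by time $t$. At a stopping time, the rewards that UCB has not read are independent of its past.

Call $t$ a *switch time* if $A_t\ne A_{t+1}$. This event is in $\mathcal F_t$. Let $g$ be the last switch time before $T$. For constants $K>1>\delta>0$, put
$$t_1=T-\lceil KR\rceil,\qquad w=\lceil\delta R\rceil,\qquad t_2=T-w,$$
and let $\mathcal S$ be the set of switch times in $(t_1,t_2]$. Define
$$\mathcal E=\{g\in\mathcal S,\text{ and each arm is pulled at least }w\text{ times in }(t_1,T]\}.$$
The diffusion $Z$ is recurrent and $Z(0)\ne0$ almost surely. By Lemma 3.1, $\liminf\mathbb P(\mathcal E)$ is therefore arbitrarily close to $1$ if we take $K$ large and then $\delta$ small.

We use the function
$$q_i(s,x)=\Phi\Big(\frac{x-m_is}{v_i\sqrt s}\Big)-e^{2m_ix/v_i^2}\,\Phi\Big(\frac{-x-m_is}{v_i\sqrt s}\Big),\qquad x\in\mathbb R,$$
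where $\Phi$ is the normal distribution function. For $x>0$, it is the probability that a Brownian motion from $x$, with drift $-m_i$ and variance rate $v_i^2$, stays positive until time $s$. Its derivatives are bounded for $s$ in compact subsets of $(0,\infty)$, and
$$\partial_sq_i=\tfrac12v_i^2\partial_x^2q_i-m_i\partial_xq_i,\qquad q_i(s,0)=0,\qquad\partial_xq_i(s,0)=\nu_i(s).\tag{4}$$
The last identity follows by dividing the inverse Gaussian passage density by $x$ and letting $x\downarrow0$.

**Lemma A.1 (Localization).** There are deterministic times $t_0<t'$, with $T-t_0=o(T)$ and $T-t'\gg R$, and a deterministic vector $n^\circ$, such that whp $N(t')\le n^\circ\le N(T)$ and $(t_0,t')$ contains a switch time.

Moreover, $G$ can be modified on $\{(a,b)\ge N(t_0)\}$ so that, surely and uniformly on this quadrant,
$$
\begin{aligned}
G(a+1,b)-G(a,b)&=\eta_{1,a+1}-(m_1+o(1))/\sqrt R,\\
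G(a,b)-G(a,b+1)&=\eta_{2,b+1}-(m_2+o(1))/\sqrt R.
\end{aligned}\tag{5}
$$
Here $\eta_{i,n}=(\alpha_i^{-1}+o(1))\xi_{i,n}$, with deterministic coefficients. The modified $G(a,b)$ still depends only on the first $a$ and $b$ rewards, and whp $(D_t)_{t\le T}$ is unchanged.

From now on we work with the modified rule, run for all times.

A *walk* is a process $Y$, adapted to a filtration $(\mathcal G_l)$, with $|Y_l-Y_{l-1}-\eta_l|\le C/\sqrt R$. Here $\eta_l$ is adapted and, given $\mathcal G_0$, is independent of $\mathcal G_{l-1}$, centered and uniformly sub-Gaussian, with variance $v^2+o(1)$ for a constant $v>0$. Its *passage time* $\tau$ is the first $l$ with $Y_l\le0$. We also allow the convention $Y_l<0$. Estimates for walks are conditional on $\mathcal G_0$ and uniform.

**Lemma A.2 (Walks).**

1. If $Y_0\ge0$, then $\mathbb E[e^{|Y_\tau|};\tau<\infty]\le C$.
2. $\mathbb P(\tau>n)\le C(Y_0^++1)/\sqrt n$ for $1\le n\le R$.
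3. If $Y_0\le a\sqrt R$ and $R^{-1/2}\le a\to0$, then whp $\tau\le aR$ and $\max_{l\le2aR}Y_l\le a^{1/4}\sqrt R$.

**Lemma A.3 (Reduction to one arm).** Let $\zeta\ge t_0$ be a finite stopping time. The $n$th pull of arm $i$ after $\zeta$ occurs at time $\zeta+n+\tau$, where $\tau$ is the passage time of a walk $Y$.

Its $\sigma$-field $\mathcal G_l$ is generated by $\mathcal F_\zeta$, all rewards of arm $i$, and the next $l$ rewards of arm $i'$. Computing $Y$ requires only the next $n$ rewards of arm $i$. Furthermore,
$$\mathbb P\big(N_i(\zeta+w)-N_i(\zeta)<n\mid\mathcal F_\zeta\big)\le C(|D_\zeta|+\sqrt n)/\sqrt w.\tag{6}$$

**Lemma A.4 (Occupation).** For every $x$, the expected number of $t\in[t_1,T)$ with $D_t\in[x,x+1]$ is at most $C_K\sqrt R$. Also $\mathbb E\sum_{t\in\mathcal S}D_t^2\le C_K\sqrt R$. By Cauchy–Schwarz, any random $\mathcal S'\subseteq\mathcal S$ whose size has a deterministic bound $o(\sqrt R)$ therefore satisfies
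$$\mathbb E\sum_{t\in\mathcal S'}|D_t|=o(\sqrt R).\tag{7}$$

**Lemma A.5 (Reaching the last window).** Some design with at most $C_0\log f(T)$ batches ends between $N(t_1)$ and $N(T)$ with probability at least $1-C/K-o(1)$. On the event $N(t')\le n^\circ$, its final vector is determined by $\mathcal F_{t_1}$.

These lemmas and Lemma 3.1 are proved in Section A.5.

### A.2 Proof of Theorem 3.2

Two intermediate results account for the two steps of the staircase.

**Lemma A.6 (Guessing the last arm).** Let $H_t\in\{1,2\}$ be adapted to $(\mathcal F_t)$ and change value at most $J_T=o(\sqrt R)$ times. Then
$$\limsup\mathbb P(g\in\mathcal S,\ H_g=A_T)\le1-\kappa.$$

A *schedule* for a walk is a sequence of integers $0=e_0\le e_1\le\cdots$ in which $e_{j+1}$ is $\mathcal G_{e_j}$-measurable.

**Lemma A.7 (Stopping at a passage time).** Fix $\varepsilon,\delta,K>0$.

1. For every schedule, $\mathbb P\big(\tau\ge\delta R\text{ and }|e_j-\tau|<k\text{ for some }j\le(2-\varepsilon)L\log L\big)\to0$.
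2. There is a schedule depending only on $Y$ with the following properties on $\{\tau\le KR+1\}$, up to probability $o(1)$. Its first stage takes $O_K(L)$ steps and ends in $[\tau-\delta R,\tau]$. The whole schedule takes at most $(2+\varepsilon)L\log L$ steps and ends in $[\tau,\tau+k)$.

Say that a design *succeeds* if $\|n^B-N(T)\|_\infty<k$. Let $S_i(n)$ be the time of the $n$th pull of arm $i$ after $t_1$. A *grid value* is a positive multiple of $w$ that is at most $KR+1$. There are boundedly many grid values.

**Proof of (a).** Fix an arm $i$ and a grid value $n$, and take the walk of Lemma A.3 with $\zeta=t_1$. Any design gives a schedule $e_j=(n^j_{i'}-N_{i'}(t_1))^+$ for this walk, because $\mathcal G_0$ contains all rewards of arm $i$.

On $\mathcal E$, with $i=A_T$, some grid value has $T-w<S_i(n)\le T$. For that value, $\tau=N_{i'}(T)-N_{i'}(t_1)\ge\delta R$, and success implies $|e_B-\tau|<k$. Lemma A.7(1) and a union bound over $(i,n)$ give $\mathbb P(\mathcal E,\text{ success})\to0$. Since $\liminf\mathbb P(\mathcal E)$ can be made arbitrarily close to $1$, (a) follows.

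**Proof of (b).** Start with the design of Lemma A.5, and work on the event that it ends between $N(t_1)$ and $N(T)$. Lemmas A.3 and A.7(2) provide two routines. Whp they behave as follows for all arms and grid values with $S_i(n)\le T$.

- *Locate*$(i,n)$ draws arm $i$ up to $N_i(t_1)+n$ and runs the first stage of the schedule on arm $i'$. It uses $O_K(L)$ batches and returns a number $u\in[S_i(n)-w,S_i(n)]$. It draws only rewards that UCB reads by time $S_i(n)$.
- *Finish*$(i,n)$ completes the schedule, learns $S_i(n)$, and draws arm $i$ up to $N_i(t_1)+n+T-S_i(n)$. It uses at most $(2+\varepsilon/2)L\log L+1$ batches.

Rewards already in hand are reused. If nothing beyond $N(T)$ was drawn earlier, Finish succeeds whenever UCB pulls only arm $i$ during $[S_i(n),T]$.

To *scan* arm $i$, call Locate$(i,n)$ for $n=w,2w,\dots$ until it returns $u\ge T-2w$, and then call Finish$(i,n)$. Suppose the last $2w$ pulls of UCB are of arm $i$. A return $u<T-2w$ implies $S_i(n)<T-w$, hence $S_i(n+w)\le T$. A return $u\ge T-2w$ places $S_i(n)$ in the last run. So the scan succeeds.

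The ratio of the two integrands defining $\nu_1,\nu_2$ is monotone, so $\nu_1-\nu_2$ changes sign at most once. Choose $i$ and $s^*\in[0,\infty)$ with $\nu_i\ge\nu_{i'}$ on $(s^*,\infty)$ and $\nu_i\le\nu_{i'}$ on $(0,s^*)$. If $s^*=0$, scan arm $i$. By (3), the limiting probability of the required last run tends to $p_i=1-\kappa$ as $\delta\to0$.

If $s^*>0$, take $3\delta<s^*<K$ and put $t^*=T-\lceil s^*R\rceil$. Scan arm $i$, but abandon it and scan arm $i'$ as soon as two calls $n<n'$ have returned values with
$$u\ge t^*,\qquad u'>u+(n'-n)+w.$$
This test is made before the stopping test. The design succeeds on each of two disjoint events.

- *Arm $i$ is pulled throughout $(t^*,T]$.* Then $u\ge t^*$ implies $S_i(n')-S_i(n)=n'-n$, so the scan is never abandoned.
- *The interval $(t^*,T]$ contains four disjoint blocks of $3w$ consecutive pulls, of arms $i,i',i,i'$ in that order, the last ending at $T$.* Take grid values with $S_i(n)$ in the last third of the first block and $S_i(n')$ in the third block. They give $u\ge t^*$ and $u'\ge u+(n'-n)+2w$. All returns up to $n'$ are at most $T-3w$. Hence the first scan is abandoned before it draws any surplus, and the second scan succeeds.

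By (3), the first event has limiting probability $\bar m\int_{s^*}^\infty\nu_i$. Immediately after hitting zero, $Z$ takes both signs infinitely often. By Lemma 3.1, the lower limit of the probability of the second event therefore tends to $\bar m\int_0^{s^*}\nu_{i'}$ as $\delta\to0$. The sum is $1-\kappa$.

The number of batches on these events is at most $C_0\log f(T)+O_{K,\delta}(L)+(2+\varepsilon/2)L\log L\le B$. The design halts if it exhausts its batches. Letting $\delta\to0$ and $K\to\infty$ proves (b).

**Proof of (c).** Fix a design. Let $j(t)$ be the first $j$ with $n^j\not\le N(t)$, or $B+1$ if there is none. If $n^j\le N(t)$, then $n^{j+1}$ is computed from the seed and rewards that UCB has read by time $t$. Hence $j(t)$ and, when defined, $n^{j(t)}$ are $\mathcal F_t$-measurable. Set
$$H_t=1\ \text{ if }j(t)\le B\text{ and }n_1^{j(t)}>N_1(t),\qquad H_t=2\ \text{ otherwise.}$$
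The index $j(t)$ is nondecreasing, and $H$ changes at most once while it is constant. So $H$ changes at most $2B$ times.

Suppose the design succeeds and $g\in\mathcal S$, and write $i=A_T$. For large $T$ we have $k\le w$, so $n_i^B>N_i(T)-k\ge N_i(g)$ and $j(g)\le B$. If $n_{i'}^{j(g)}\le N_{i'}(g)$, then $H_g=i$. Otherwise, since $N_{i'}(g)=N_{i'}(T)$,
$$0<n_{i'}^{j(g)}-N_{i'}(g)<k.\tag{8}$$

For each batch $j$ and arm $l$, let $\zeta_{j,l}$ be the first $t\in\mathcal S$ with $j(t)=j$ and $0<n^j_l-N_l(t)<k$. These are stopping times. Under (8), $\zeta_{j(g),i'}\le g$, and arm $i'$ receives fewer than $k$ pulls between that time and $T$. By (6) and (7), this case has probability at most
$$\frac C{\sqrt w}\sum_{j,l}\mathbb E\big[|D_{\zeta_{j,l}}|+\sqrt k;\ \zeta_{j,l}<\infty\big]\le o(1)+C_\delta\frac B{\sqrt M}=o(1).$$
Lemma A.6 now gives $\limsup\mathbb P(\text{success})\le1-\kappa+\limsup\mathbb P(\mathcal E^c)$. This proves (c).

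**Proof of (d).** Start with the design of Lemma A.5, and then replay UCB from $t_1$. For a large constant $\Lambda$, put $h=\Lambda\sqrt k$ and $x_t=\max(1,|D_t|/h)$. Whenever pull $t+1\le T$ needs a reward that is not in hand, request
$$n_t=\min\big(T-t,\lceil kx_t^{3/2}\rceil\big)$$
rewards of that arm. These requests are $(\mathcal F_t)$-adapted, and the final vector is at least $N(T)$.

The drift of $D$ over $n_t$ steps is at most $C_K\sqrt{n_t}\le C_Khx_t/\Lambda$. For large $\Lambda$, the sub-Gaussian maximal inequality gives
$$\mathbb P\Big(\max_{u\le n_t}|D_{t+u}-D_t|\ge\tfrac12hx_t\ \Big|\ \mathcal F_t\Big)\le2e^{-c\Lambda^2\sqrt{x_t}}\le\tfrac12.\tag{9}$$

*Number of requests.* Each arm has at most one request with $n_t=T-t$. For any other request, outside the event in (9),
$$\sum_{u=0}^{n_t-1}\frac1{kx_{t+u}^{3/2}}\ge\frac12 .$$
The intervals $[t,t+n_t)$ belonging to one arm are disjoint. By Lemma A.4, the expected number of requests is therefore at most
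$$2+8\,\mathbb E\sum_{t_1\le t<T}\frac1{kx_t^{3/2}}\le2+C_K\frac{h\sqrt R}k\le C_K\Lambda\sqrt M.\tag{10}$$

*Surplus.* Suppose a request at time $t$ leaves a final surplus of at least $k$. Then $n_t>k$, so $|D_t|=hx_t$. The first switch time $\zeta>t$ satisfies $\zeta<t+n_t$. Hence the event in (9) occurs and $|D_\zeta|\le|D_\zeta-D_t|$. The arm also receives fewer than $n_t$ pulls in $(\zeta,T]$.

By (6), (9) and Cauchy–Schwarz, the conditional probability that this happens with $\zeta\le t_2$ is at most
$$C_K\sqrt{n_t/w}\;e^{-c\Lambda^2\sqrt{x_t}}\le C_K\sqrt{k/w}\;e^{-c\Lambda^2/2}.$$
Sum this over requests using (10). By (10) and Markov's inequality, the batches run out with probability $o(1)$. The total failure probability is thus at most
$$C/K+\mathbb P(\mathcal E^c)+C_K\delta^{-1/2}\Lambda e^{-c\Lambda^2/2}+o(1).$$
Choosing $K$, $\delta$ and $\Lambda$ in that order proves (d). ∎

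### A.3 Proof of Lemma A.6

For $t_1\le t\le t_2$, put $s_t=(T-t)/R$ and $Q^i_t=q_i(s_t,\epsilon_iD_t/\sqrt R)$. Let $I^i_t=1$ if $(t_1,t]$ contains a switch time and the latest one, $\zeta$, has $H_\zeta=A_{\zeta+1}=i$. Otherwise let $I^i_t=0$. Thus $I^i$ is adapted and changes only on $\mathcal S$, and $I^i_t=1$ implies $A_{t+1}=i$.

On $\{A_{t_2+1}=i\}$, Donsker's theorem and (5) show that the conditional probability of no switch in $(t_2,T)$ is $Q^i_{t_2}+o(1)$. The error is uniform because the minimum of the limiting Brownian motion has a continuous law. Hence
$$\mathbb P(g\in\mathcal S,H_g=A_T)=\sum_i\mathbb E[I^i_{t_2}Q^i_{t_2}]+o(1).$$
On $\{A_{t+1}=i\}$, Taylor's formula with (4) and (5) gives $\mathbb E[Q^i_{t+1}-Q^i_t\mid\mathcal F_t]=o(1/R)$ uniformly. Summation by parts yields
$$\mathbb P(g\in\mathcal S,H_g=A_T)=\mathbb E\sum_{t\in\mathcal S}\sum_i(I^i_t-I^i_{t-1})Q^i_t+o(1).\tag{11}$$

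If $I^i$ increases at $t$, a run of arm $i$ begins and $\epsilon_iD_t=|D_t|$. If it decreases, a run of arm $i$ ends and $\epsilon_iD_t=-|D_t|$. In either case (4) gives
$$(I^i_t-I^i_{t-1})Q^i_t=\nu_i(s_t)\frac{|D_t|}{\sqrt R}+O\Big(\frac{D_t^2}R\Big).$$
Both arms contribute at $t$ only if $H_t$ differs from its value at the preceding switch time. There are at most $J_T$ such times. By Lemma A.4, these times and the quadratic errors contribute $o(1)$. Thus (11) is at most
$$\mathbb E\sum_{t\in\mathcal S}\max_i\nu_i(s_t)\,\frac{|D_t|}{\sqrt R}+o(1).\tag{12}$$

To evaluate this, use the discrete Tanaka identity
$$D_t^+-D_{t-1}^+=\mathbf 1\{A_t=1\}(D_t-D_{t-1})+\mathbf 1\{t\text{ is a switch time}\}|D_t|.$$
Sum over $s_t\in[a,b]\subseteq[\delta,K]$, divide by $\sqrt R$, and take expectations. The left side tends to $0$, since $Z$ is stationary and the scaled increments of $D$ are bounded in $L^2$. By (5) and Lemma 3.1, the first term on the right tends to $-m_1p_1(b-a)$. Therefore
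$$\mathbb E\sum_{t\in\mathcal S:\ s_t\in[a,b]}\frac{|D_t|}{\sqrt R}\longrightarrow\bar m(b-a).$$
As $\max_i\nu_i$ is continuous, (12) tends to $\bar m\int_\delta^K\max_i\nu_i\le1-\kappa$. ∎

### A.4 Proof of Lemma A.7

Rescale so that $v=1$. Consider a schedule step of length $n$, taken at distance $d=o(\sqrt R)$ above a fixed level, with $u=n/d^2=o(1)$. Let $\chi$ be the increment of $Y$ divided by $d$, and put $\ell=\log\max(1+\chi,\frac12)$.

The perturbation contributes at most $Cud/\sqrt R=o(u)$ to $\chi$. Conditionally on the past, it follows that $\mathbb E\chi=o(u)$, $\mathbb E\chi^2=(1+o(1))u$ and $\mathbb E|\chi|^3=O(u^{3/2})$. Since $|\ell-\chi+\chi^2/2|\le C|\chi|^3$ and $|\ell|\le2|\chi|$,
$$\mathbb E\ell=-(\tfrac12+o(1))u,\qquad\mathbb E\ell^2\le Cu.\tag{13}$$
Over $O(L\log L)$ steps with $u=O(1/\log L)$, Doob's inequality shows that all partial sums of $\ell$ are within $O_p(\sqrt L)$ of the sums of their conditional means. Below, $\gamma>0$ is small compared with $\varepsilon$.

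**Part 2.** The schedule has three stages.

*First stage.* Take steps of length $\lfloor R/L\rfloor$ while $Y>L^{-1/4}\sqrt R$. Each contains the passage time with probability at most $e^{-c\sqrt L}$. On $\{\tau\le KR+1\}$, up to probability $o(1)$, the stage therefore ends within $O_K(L)$ steps and no later than $\tau$. By Lemma A.2(3), whp $\tau$ is then at most $\delta R$ away, and $Y\le L^{-1/16}\sqrt R$ until $\tau$.

*Second stage.* Put $z^2=(2+\gamma)\log L$. While the current value $d$ exceeds $z^3\sqrt k$, take a step of length $n=\lfloor d^2/z^2\rfloor$. Here $d/n\to0$, so $\log\mathbb Ee^{-(d/n)\eta_l}=(\frac12+o(1))(d/n)^2$. Doob's exponential inequality bounds the probability of passage during the step by
$$e^{-(1-o(1))z^2/2}\le L^{-1-\gamma/3}.$$
So whp there is no passage in the first $\lceil(1+\gamma)z^2L\rceil$ steps of this stage.

Each step changes $\log d$ by at most $\ell$ from above. If the stage lasted that many steps, (13) would make $\log d$ fall by at least $(1+\gamma)L/2-o_p(L)$. This exceeds $\log\sqrt{R/k}=L/2$, so whp the stage has ended by then.

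*Third stage.* Take steps of length $k$ until passage is observed. By Lemma A.2(2), more than $\lceil z^7\rceil$ steps are needed with probability at most $Cz^{-1/2}$.

The total number of steps is at most $((1+\gamma)(2+\gamma)+o(1))L\log L$, as required.

**Part 1.** Put $J=(2-\varepsilon)L\log L$, $y=M^\gamma\sqrt k$ and $\bar y=M^{-\gamma}\sqrt R$. We first discard several events of probability $o(1)$.

If $Y_0\le\bar y$, then whp $\tau<\delta R$, by Lemma A.2(3). So assume $Y_0>\bar y$.

From a value above $y$, passage within $k$ increments has probability at most $e^{-cM^{2\gamma}}=o(1/J)$. By Lemma A.2(1) and the maximal inequality, whp $|Y|<y$ on $[\tau,\tau+k]$. We may therefore assume that $|e_j-\tau|<k$ with $j\le J$ implies $Y_{e_j}\le y$ and $Y>-y$ up to time $e_j$.

Let $\tau'$ be the first time that $Y\le\bar y$. Replace each $e_j$ by $\max(e_j,\tau')$, which gives a schedule started at $\tau'$. Put $d_j=Y_{e_j}+y$. Apply Lemma A.2(1) to $Y-\bar y$, and Lemma A.2(3) from time $\tau'$ with $a=M^{-\gamma}$. Up to probability $o(1)$, the event in Part 1 then implies that, for some $j^*\le J$,
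$$
\begin{gathered}
d_0\ge\bar y/2,\qquad d_{j^*}\le2y,\qquad Y>-y\text{ up to }e_{j^*},\\
2y<d_j\le2M^{-\gamma/4}\sqrt R\quad\text{for }j<j^*.
\end{gathered}\tag{14}
$$

Consider a step of length $n=ud^2$ from a distance $d$ in this last range. Say that it *survives* if $Y>-y$ throughout. Now put $z^2=(2-\gamma)\log L$.

*Large drops.* The probability of surviving and ending at distance at most $d/L^3$ is $O(L^{-3})$. If $u\ge L^6$, this follows from Lemma A.2(2), since $L^6d^2\le R$. Otherwise the perturbation is at most $d/L^3$, so the sum of the $\eta_l$ must lie within $2d/L^3$ of $-d$. For $u\le L^{-3}$, Chebyshev's inequality gives the bound. For $L^{-3}<u<L^6$, the Berry–Esseen error is $O(L^{3/2}/d)=o(L^{-3})$, and every centered normal density is at most $C/d$ on that interval. By a union bound, whp no surviving step among the first $J$ lowers $\log d$ by more than $3\log L$.

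*Long steps.* Suppose $u>z^{-2}$. Apply Berry–Esseen to the first $\lceil d^2/z^2\rceil$ increments. The step fails to survive with probability at least
$$\Phi(-(1+o(1))z)-Cz/d\ge L^{-1+\gamma/3}.$$
The probability of surviving $L^{1-\gamma/4}$ such steps therefore tends to zero.

*Short steps.* Suppose $u\le z^{-2}$. Then $\mathbb P(\chi<-\frac12)\le L^{-c}$, so whp at most $L^{1-c/2}$ short steps have $\chi<-\frac12$. Every other short step changes $\log d$ by exactly $\ell$.

Combining these three facts with (13), on the event (14) we obtain
$$\log\frac{d_0}{d_{j^*}}\le\frac J{2z^2}+o_p(L)=\frac{2-\varepsilon}{2(2-\gamma)}L+o_p(L).$$
But (14) requires $\log(d_0/d_{j^*})\ge(\frac12-2\gamma)L-\log4$. For small $\gamma$, it follows that (14) has probability $o(1)$. ∎

### A.5 Proof of other lemmas

**Proof of Lemma A.1.** We begin with a form of the stability argument of Kalvit and Zeevi (2021) and Chen and Lu (2025). The maximal inequality on dyadic blocks gives
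$$W:=\max_{i,\,n\le T}\sqrt n\,|\bar\mu_i(n)-\mu_i|=O_p(\sqrt{\log\log T})=o_p(f(T)).$$
We claim that for every small $\varepsilon>0$ there is $\varepsilon'>0$ such that whp the following holds:

$(*)$ If $t\le T$, $A_t=i$ and $N_i(t-1)\ge(\alpha_i-\varepsilon')T$, then $N_{i'}(t-1)\ge(\alpha_{i'}-\varepsilon)T$.

At such a time, $cf(T)\le f(T)\sqrt{t/T}\le f(t)\le f(T)$. If the conclusion fails, comparing the two indices gives
$$\frac{(\mu_i-\mu_{i'})\sqrt T}{f(T)}\ge\Big(1+\frac{\alpha_i-\varepsilon'}{\alpha_{i'}-\varepsilon}\Big)^{1/2}-(\alpha_i-\varepsilon')^{-1/2}-o_p(1).$$
The left side tends to $\alpha_{i'}^{-1/2}-\alpha_i^{-1/2}$. This is a contradiction for small $\varepsilon'$, which proves $(*)$.

Let $t=T-o(T)$ be deterministic, with $t\le T$. Some arm has $N_i(t)\ge\alpha_it$. Applying $(*)$ to its last pull gives $N(t)/T\to(\alpha_1,\alpha_2)$ in probability. Choose $n_i^\circ=\alpha_iT-o(T)$ with $n_i^\circ<N_i(T)$ whp. By $(*)$, pull number $n_i^\circ+1$ of arm $i$ occurs at time $T-o_p(T)$, so $t'$ can be chosen as stated. By $(*)$ again, the last pull of each arm before $t'$ occurs at time $T-o_p(T)$. This gives $t_0$.

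Whp the square $N(t_0)+[0,T-t_0]^2$ lies within a deterministic distance $o(T)$ of $(\alpha_1T,\alpha_2T)$. With $t=a+b+1$,
$$
\begin{aligned}
G(a+1,b)-G(a,b)={}&\frac{T\xi_{1,a+1}}{a+1}-\frac{T(\bar\mu_1(a)-\mu_1)}{a+1}\\
&+T\Big[f(t+1)\big((a+1)^{-1/2}-b^{-1/2}\big)-f(t)\big(a^{-1/2}-b^{-1/2}\big)\Big].
\end{aligned}
$$
On the square, the second term is $O(W/\sqrt T)=o_p(R^{-1/2})$. By Assumption 2.2, the third is $-(m_1+o(1))/\sqrt R$. The increment in $b$ is computed in the same way. Set $\eta_{i,n}=T\xi_{i,n}/n$ in the deterministic range just described, and $\eta_{i,n}=\xi_{i,n}/\alpha_i$ elsewhere.

The field $G$ is a sum of one random function of $a$, one random function of $b$, and a deterministic function. In the increments of the first two, truncate the sample-mean term at a level $o(R^{-1/2})$ that is whp not reached. Beyond the square, continue $G$ additively in each coordinate, using (5) with zero error. If the square is not in the stated range, use these exact increments from $N(t_0)$ on. The resulting field has all the required properties. ∎

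**Proof of Lemma A.2.** (1) Each increment is at most $-c$ with conditional probability at least $c$. From $[0,j+1]$, passage thus occurs within $C(j+1)$ steps with probability at least $e^{-C(j+1)}$. The expected time spent there before $\tau$ is at most $e^{C(j+1)}$. Each visit to $[j,j+1)$ contributes at most $Ce^{-cj^2}$ to the expectation in (1). Sum over $j$.

(2) We may assume $Y_0\ge0$. For a large constant $\Gamma$ and $\Gamma^2\le n\le R$,
$$\mathbb E\big[e^{-\Gamma(Y_l-Y_{l-1})/\sqrt n}\mid\mathcal G_{l-1}\big]\ge(1+c\Gamma^2/n)(1-C\Gamma/n)\ge1+1/n.$$
Stop the submartingale $(1+1/n)^{-l}e^{-\Gamma Y_l/\sqrt n}$ at $\tau\wedge n$ and use (1). This gives
$$1-\Gamma Y_0/\sqrt n\le\tfrac12\mathbb P(\tau>n)+\mathbb P(\tau\le n)+C\Gamma/\sqrt n,$$
which is (2). The case $n<\Gamma^2$ is trivial.

(3) By (2), $\mathbb P(\tau>aR)\le C\sqrt a$. The largest displacement in $2aR$ steps is $O_p(\sqrt{aR})$. ∎

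**Proof of Lemma A.3.** Take $i=1$. The other case is symmetric, with the other convention for $\tau$. Write $N(\zeta)=(a_0,b_0)$, and let $a_l$ be the first coordinate when the path of counts enters row $b_0+l$. Up to $\tau$, define
$$Y_l=\max\{-G(a,b_0+l):\ a_l\le a<a_0+n\}.$$
The path reaches column $a_0+n$ in this row exactly when $Y_l\le0$.

If $Y_l>0$, the path leaves the row at the first $a\ge a_l$ with $G(a,b_0+l)<0$, and this $a$ is $a_{l+1}$. So $Y_l$ and $Y_{l+1}$ are both maxima over $a_{l+1}\le a<a_0+n$. By (5), the two functions being maximized differ by $\eta_{2,b_0+l+1}+O(R^{-1/2})$, uniformly in $a$. The maxima therefore differ by the same amount. After $\tau$, continue $Y$ with increments $\eta_{2,b_0+l}$.

The bound (6) is trivial for $n>w/2$. Otherwise its event implies $\tau>w/2$. By (5) and Doob's inequality, $\mathbb E[Y_0^+\mid\mathcal F_\zeta]\le|D_\zeta|+C\sqrt n$. Apply Lemma A.2(2). ∎

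**Proof of Lemma A.4.** A centered variable $\eta$ satisfies $\mathbb E|y+\eta|-|y|\ge(\mathbb E|\eta|-2|y|)^+$. By (5), for every $x$,
$$\mathbb E\big[|D_{t+1}-x|-|D_t-x|\mid\mathcal F_t\big]\ge c\,\mathbf 1\{|D_t-x|\le c\}-C/\sqrt R.$$
Sum over $t$ and use $\mathbb E|D_T-D_{t_1}|\le C_K\sqrt R$. This proves the first claim.

At a switch time $t$, both $|D_{t-1}|$ and $|D_t|$ are at most $|D_t-D_{t-1}|$. Hence $\mathbb E[D_t^2\mathbf 1\{t\in\mathcal S\}\mid\mathcal F_{t-1}]\le Ce^{-cD_{t-1}^2}$. The second claim follows from the first. ∎

**Proof of Lemma 3.1.** Let $\zeta$ be the first switch time after $t_0$, and let $\Omega=\{\zeta<t'\}$, so that $\mathbb P(\Omega)\to1$. Lemma A.2(1) gives $\mathbb E[e^{|D_\zeta|};\Omega]\le C$. Put $V_t=\cosh(\gamma D_t/\sqrt R)$. For small fixed $\gamma$, (5) gives
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t\Big(1+\frac{C\gamma^2-c\gamma|\tanh(\gamma D_t/\sqrt R)|+o(1)}R\Big)\le\Big(1-\frac{c_\gamma}R\Big)V_t+\frac CR.$$
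Iterating from $\zeta$ yields
$$\sup_{t'\le t\le T}\mathbb E[D_t^2;\Omega]\le CR.\tag{15}$$

By (5) and (15), the rescaled processes are tight. Every limit is continuous and has uniformly tight marginals on $(-\infty,0]$. By Lemma A.4, it spends no time at $0$, the only discontinuity of the coefficients. Taylor's formula and (5) therefore show that it solves the martingale problem for the stated diffusion.

We use two standard facts. A one-dimensional equation with bounded measurable coefficients and variance bounded away from zero has a unique weak solution (Karatzas and Shreve, 1991, §5.5). A recurrent regular diffusion with finite speed measure converges in law, from every starting point, to its normalized speed measure (Kallenberg, 2002, Chapter 23).

Here the drift points towards $0$, and the normalized speed measure has the density stated in the lemma. Convergence is uniform over compact sets of starting points, because one-dimensional diffusions are stochastically monotone. Starting further and further in the past shows that every limit is stationary.

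Finally, the probability in (3) equals $\int_0^\infty\psi_i(x)q_i(s,x)\,dx$ and vanishes as $s\to\infty$. By (4), its derivative in $s$ is
$$\tfrac12v_i^2\int_0^\infty\partial_x(\psi_i\,\partial_xq_i)\,dx=-\bar m\nu_i(s).\qquad∎$$

**Proof of Lemma A.5.** Let the first batch be $n^\circ$. Put $c_1=\frac12\min(p_1,p_2)$, $r_0=T-t'$ and $r_{j+1}=r_j-\lfloor c_1r_j\rfloor$. While $r_j>KR$, replay UCB to time $T-r_j$ and draw each arm $i$ up to $N_i(T-r_j)+\lfloor c_1r_j\rfloor$. This covers $N(T-r_{j+1})$, so the next replay is possible. The number of batches is $O(\log(T/R))=O(\log f(T))$, uniformly in $K>1$.

Let $U$ be the number of pulls of arm 1 in the last $r$ steps, where $R\le r\le r_0$. By (5),
$$(m_1+m_2)(U-p_1r)=\sqrt R\,(\Xi-D_T+D_{T-r})+o(r),$$
where $\Xi$ is a sum of martingale differences with $\mathbb E\Xi^2\le Cr$. By (15) and Chebyshev's inequality, $\mathbb P(\Omega,\ |U-p_1r|>c_1r)\le CR/r$.

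If $|U-p_1r|\le c_1r$, each arm receives at least $c_1r$ of the last $r$ pulls, so the batch drawn at $r=r_j$ stays below $N(T)$. The $r_j$ decrease geometrically, and hence $\sum_jCR/r_j\le C/K$. ∎
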